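# Simplifying the Optimization of Locally Private Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimized Unary Encoding and Optimized Local Hashing are standard protocols for frequency estimation under Local Differential Privacy (LDP). Wang, Blocki, Li and Jha derived them by analyzing two families of protocols separately and differentiating two variance formulas, which turned out to have the same minimum. In this paper, we prove both results with one short argument. In either family, $e^\epsilon$ is the ratio of two numbers whose difference and product determine the variance. It follows that the variance is that of binary randomized response divided by $p(1-p)$, where $p$ is the probability that a report supports the true value. The optimization then reduces to $p(1-p)\le 1/4$.

## 1 Introduction

Local differential privacy lets an aggregator learn about a population from reports that users have randomized themselves. It goes back to randomized response [2] and underlies systems such as RAPPOR [3]. Its most studied task is to estimate how many users hold each value.

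Wang, Blocki, Li and Jha [1] gave an unbiased estimator and a variance formula for a class of protocols that they call *pure*. Their main result uses this formula to optimize two families: unary encoding, which contains Basic RAPPOR, and local hashing, which generalizes a protocol of Bassily and Smith [4]. For each family, they express the variance in one parameter, expand it in partial fractions, differentiate, and substitute back. Both calculations end at $4e^\epsilon/(e^\epsilon-1)^2$ per user. They observe that this is four times the variance of binary randomized response, and leave the reason open.

These calculations can be skipped. Let $p$ and $q$ be the probabilities that a report supports the true value and a given false value. The two numbers $p(1-q)$ and $q(1-p)$ have ratio $e^\epsilon$, difference $p-q$, and product $p(1-p)q(1-q)$. The optimum can be read off from these three facts.

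The contributions are as follows:

- We replace both optimizations in [1] by a one-line identity. It gives the global minimum and its equality case without eliminating a parameter or taking a derivative. It also accounts for the factor of four.
- We verify privacy and purity for both families at once, using the pairwise independence viewpoint of Feldman and Talwar [6].

The general mean and variance formulas of [1] already have an immediate proof. We include it and do not claim to simplify it.

**Roadmap.** Section 2 gives the protocols and states the theorem. Section 3 contains the common argument, and Section 4 applies it to the two families. Section 5 compares parameter choices. Section 6 compares our proof with earlier ones, and Section 7 concludes.

## 2 Background and Existing Protocols

### 2.1 Pure LDP Protocols

**Problem Definition and Notations.** Each of $n$ users holds a value in $[d]=\{1,\dots,d\}$, where $d\ge2$, and $nf_i$ of them hold $i$. A user with value $v$ independently sends a report drawn from a distribution $P_v$. Throughout, $\epsilon>0$ and
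$$\lambda=e^\epsilon,\qquad R=\frac{\lambda}{(\lambda-1)^2}.$$

**Definition 1 (Local Differential Privacy).** A protocol is $\epsilon$-LDP if $P_v(y)\le\lambda P_{v'}(y)$ for all values $v,v'$ and all reports $y$.

Each value $i$ is assigned a set $A_i$ of reports, which are said to *support* $i$.

**Definition 2 (Pure Protocols [1]).** A protocol is pure with parameters $p^*>q^*$ if $P_i(A_i)=p^*$ for all $i$, and $P_v(A_i)=q^*$ whenever $v\ne i$.

Let $N_i$ be the number of received reports that support $i$. The estimate of $nf_i$, and the measure of accuracy optimized in [1], are
$$\tilde c(i)=\frac{N_i-nq^*}{p^*-q^*},\qquad \mathrm{Var}^*=\frac{nq^*(1-q^*)}{(p^*-q^*)^2}.$$

### 2.2 Unary Encoding (UE)

The parameters are probabilities $0<q<p<1$ with
$$p(1-q)=\lambda\,q(1-p).\tag{1}$$

**Encoding and Perturbing.** On input $v$, the report is a vector $B$ of $d$ independent bits. Bit $v$ equals 1 with probability $p$, and every other bit equals 1 with probability $q$.

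**Aggregation.** Take $A_i=\{B: B[i]=1\}$.

### 2.3 Local Hashing (LH)

The parameter is an integer $g\ge2$. For this protocol we write
$$p=\frac{\lambda}{\lambda+g-1},\qquad q=\frac1g.$$
Let $\mathbb H$ be a finite family of functions $[d]\to\mathbb Z_g$ in which any two distinct values collide with probability $1/g$. (Universality is defined by an inequality in [1], but the computation of $q^*$ there uses equality. With collision probability $c$, a false value is supported with probability $(c\lambda+1-c)/(\lambda+g-1)$, which is $1/g$ only for $c=1/g$.)

**Encoding and Perturbing.** On input $v$, draw $H$ uniformly from $\mathbb H$. With probability $p$ set $z=H(v)$, and otherwise draw $z$ uniformly from the other $g-1$ elements. Report $(H,z)$.

**Aggregation.** Take $A_i=\{(H,z):H(i)=z\}$.

**Cost.** One may use $H(v)=\sum_k h_kv_k \bmod g$, where the $v_k$ are the binary digits of $v$ and the $h_k\in\mathbb Z_g$ are independent and uniform. For $v\ne v'$, the difference $H(v)-H(v')$ contains a term $\pm h_k$, so it is uniform. For fixed $g$, a report takes $O(\log d)$ bits.

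### 2.4 The Main Theorem

The main result of [1] is spread over its Theorems 1, 2, 6 and 7 and the optimizations in its Sections 4.3 and 4.5. We collect it in one statement.

**Theorem 1 (Wang, Blocki, Li and Jha).**

**(a)** *For every pure protocol, $\mathrm E[\tilde c(i)]=nf_i$ and*
$$\mathrm{Var}[\tilde c(i)]=\mathrm{Var}^*+\frac{nf_i(1-p^*-q^*)}{p^*-q^*}.$$

**(b)** *UE and LH are $\epsilon$-LDP and pure, with $p^*=p$ and $q^*=q$.*

**(c)** *In both families,*
$$\mathrm{Var}^*\ge n\,\frac{4e^\epsilon}{(e^\epsilon-1)^2},$$
*with equality exactly when $p=1/2$ and $q=1/(e^\epsilon+1)$. For UE, this is Optimized Unary Encoding (OUE). For LH, it means $g=e^\epsilon+1$, which is Optimized Local Hashing (OLH).*

**(d)** *For general parameters,*
$$\mathrm{Var}^*_{\rm UE}=n\,\frac{(\lambda q+1-q)^2}{(\lambda-1)^2q(1-q)},\qquad \mathrm{Var}^*_{\rm LH}=n\,\frac{(\lambda+g-1)^2}{(\lambda-1)^2(g-1)}.$$

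## 3 A Framework for Both Protocols

We begin with the standard part, which follows [1].

**Proof of Theorem 1(a).** The count $N_i$ is a sum of $n$ independent bits. Of these, $nf_i$ have mean $p^*$ and the rest have mean $q^*$. Since $p^*(1-p^*)-q^*(1-q^*)=(p^*-q^*)(1-p^*-q^*)$,
$$\begin{aligned}\mathrm E[N_i]&=nq^*+nf_i(p^*-q^*),\\ \mathrm{Var}[N_i]&=nq^*(1-q^*)+nf_i(p^*-q^*)(1-p^*-q^*).\end{aligned}$$
Shifting and scaling $N_i$ gives the claim. ∎

For the remaining parts, we view a report as noise that has been biased toward supporting the user's value.

**Definition 3 (Tilted Protocols).** Let $0<q<p<1$ satisfy (1). Let $\mu$ be a distribution on a finite set of reports under which $A_1,\dots,A_d$ are pairwise independent, each with probability $q$. The *tilted protocol* is
$$P_v(y)=\mu(y)\cdot\begin{cases}p/q,& y\in A_v,\\ (1-p)/(1-q),& y\notin A_v.\end{cases}\tag{2}$$

Equivalently, with probability $p$ the user samples from $\mu$ conditioned on $A_v$, and otherwise from $\mu$ conditioned on the complement of $A_v$.

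**Theorem 2 (Privacy and Variance of Tilted Protocols).** *A tilted protocol is $\epsilon$-LDP and pure with parameters $p,q$, and*
$$\mathrm{Var}^*=\frac{nR}{p(1-p)}.\tag{3}$$

**Proof.** The two weights in (2) have ratio $\lambda$ by (1), which gives privacy.

By construction, $P_v(A_v)=p$. For $i\ne v$, conditioning $\mu$ on $A_v$ or on its complement does not change the probability of $A_i$. Hence $P_v(A_i)=q$.

Finally, put $a=p(1-q)$ and $b=q(1-p)$. Then $a-b=p-q$ and $a=\lambda b$, so
$$p(1-p)\cdot\frac{q(1-q)}{(p-q)^2}=\frac{ab}{(a-b)^2}=\frac{\lambda}{(\lambda-1)^2}.\qquad∎$$

## 4 Optimizing Both Protocols

### 4.1 Unary Encoding and Local Hashing

**Proof of Theorem 1(b)–(d).** We first check that both protocols are tilted.

*UE.* Let $\mu$ make all $d$ bits independent with mean $q$. Changing the mean of bit $v$ to $p$ multiplies the probability of each vector by the weight in (2).

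*LH.* Condition (1) holds because $p/(1-p)=\lambda/(g-1)$ and $q/(1-q)=1/(g-1)$. Let $\mu$ be uniform on $\mathbb H\times\mathbb Z_g$. Then $\mu(A_i)=q$, and $\mu(A_i\cap A_v)=\Pr[H(i)=H(v)]/g=q^2$ for $i\ne v$. The ratio $P_v/\mu$ equals $gp=p/q$ on $A_v$, and $g(1-p)/(g-1)=(1-p)/(1-q)$ elsewhere.

Theorem 2 now gives (b). It also gives (c), because $p(1-p)\le1/4$ with equality only at $p=1/2$, where (1) reads $1-q=\lambda q$.

For (d), condition (1) says that $p:(1-p)=\lambda q:(1-q)$. Thus $p(1-p)=\lambda q(1-q)/(\lambda q+1-q)^2$. Inserting this in (3) gives the first formula, and setting $q=1/g$ gives the second. ∎

This completes the proof of Theorem 1. Nothing below is needed for it.

### 4.2 Short Reports for Every $\epsilon$

The optimization in [1] treats $g$ as a real number. Our identity uses only (1), so it also minimizes the LH formula over real $g>1$. An actual LH protocol, however, attains the minimum only when $e^\epsilon$ is an integer. A different choice of $\mu$ removes this restriction. It is a variant of the construction in [6], with a random threshold.

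**Theorem 3.** *For every $\epsilon>0$, there is a pure $\epsilon$-LDP protocol with $\mathrm{Var}^*=4nR$ whose reports take $3\log_2d+O(1)$ bits.*

**Proof.** Set $p=1/2$ and $q=1/(\lambda+1)$. By Bertrand's postulate, there is a prime $m$ with $d<m<2d$. Let $\mu$ draw a triple $(s,t,k)$ with independent entries: $s$ uniform in $\mathbb Z_m\setminus\{0\}$, $t$ uniform in $\mathbb Z_m$, and $k\sim\mathrm{Binomial}(m,q)$. Let $A_i$ be the event $((si+t)\bmod m)<k$.

For $i\ne v$, the pair $(si+t,\,sv+t)$ is uniform over ordered pairs of distinct residues [12]. Therefore
$$\mu(A_i)=\frac{\mathrm E[k]}{m}=q,\qquad \mu(A_i\cap A_v)=\frac{\mathrm E[k(k-1)]}{m(m-1)}=q^2.$$
Theorem 2 applies, and there are $(m-1)m(m+1)<8d^3$ possible reports. ∎

## 5 Which Parameters to Use

**Guideline.** By (3), the more accurate of two tilted protocols at the same $\epsilon$, as measured by $\mathrm{Var}^*$, is the one whose $p$ is closer to $1/2$. This ranks the protocols in Table 1 for all $\epsilon$ at once, since $1<\sqrt\lambda<\lambda$.

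| Protocol | Odds $p/(1-p)$ | $\mathrm{Var}^*/n$ |
|---|---|---|
| OUE and OLH | $1$ | $4\lambda/(\lambda-1)^2$ |
| Symmetric UE ($p+q=1$) | $\sqrt\lambda$ | $\sqrt\lambda/(\sqrt\lambda-1)^2$ |
| Binary LH ($g=2$) | $\lambda$ | $(\lambda+1)^2/(\lambda-1)^2$ |

*Table 1: Variances from [1] as instances of (3), in increasing order.*

Two further rules follow.

- For LH, the odds are $\tau=\lambda/(g-1)$, and $1/(p(1-p))=2+\tau+1/\tau$. The best integer $g$ is therefore one that minimizes $|\ln(g-1)-\epsilon|$.
- Direct encoding reports the true value with probability $p^*=\lambda/(\lambda+d-1)$ and each other value with probability $q^*=1/(\lambda+d-1)$. Its sets $A_i=\{i\}$ are disjoint, so it is not tilted. It has $\mathrm{Var}^*=n(\lambda+d-2)/(\lambda-1)^2$, which is below $4nR$ exactly when $d<3e^\epsilon+2$. This is the threshold given in [1].

**Discussions.** For $d=2$, direct encoding is binary randomized response and has variance $nR$. Its appearance in (3) has a simple reading. Fix the true value $v$ and a false value $i$. The number $a$ is the probability that the report supports $v$ but not $i$, and $b$ is the probability of the reverse. Given that exactly one of the two is supported, the report favors the truth with odds $\lambda$, as binary randomized response does. The remaining factor in (3) is the reciprocal of the variance of the user's $p$-coin. A fair coin makes it smallest, and its value is then four.

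## 6 Related Work

Theorem 1, the protocols, and the proof of part (a) are due to Wang et al. [1]. The later account by Cormode, Maddock and Maple [5] also treats the two families separately. For UE, it solves (1) for $p$, computes $p-q$, substitutes, and differentiates.

The structure in Definition 3 is known. Two-level output distributions appear as the staircase mechanisms of Kairouz, Oh and Viswanath [7]. Feldman and Talwar [6] describe randomizers by their density against a reference distribution, and show that pairwise independence suffices for asymmetric RAPPOR. They also point out the integrality restriction on OLH. Park, Nam and Lee [8] and Paterson and Stinson [9] unify many protocols through block designs, and equation (7) of [9] expresses privacy as an odds ratio. The privacy and purity steps of Theorem 2 are instances of these ideas. We also claim no priority for Theorem 3, since small nonuniform sample spaces with prescribed moments are a known tool [13].

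The closest optimization without calculus that we know is in [8]. That paper first derives a closed form for the risk of a block design scheme, and then writes the square root of its variable factor as $\lambda/C+C$. In the present setting, the corresponding route derives part (d), applies the inequality of arithmetic and geometric means, and solves back for $p$. That route avoids the derivative but keeps the elimination and the substitutions. Identity (3) removes these from the optimization as well, and part (d) becomes a by-product. The identity is elementary algebra of odds ratios. Our contribution is its use here, which we have not seen in earlier treatments.

As in [1], optimality in Theorem 1 is within the two families. Optimality among all LDP protocols is a separate question, studied for the total estimation error by Ye and Barg [11], Park et al. [8], and Pan [10].

## 7 Conclusion

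We have given one self-contained derivation of Optimized Unary Encoding and Optimized Local Hashing. Both protocols tilt a pairwise independent distribution, and every such protocol has $\mathrm{Var}^*=nR/(p(1-p))$. The common optimum, the choice $p=1/2$, and the factor of four over binary randomized response all follow from this formula.
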